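\documentclass[prl,aps,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,times}

\begin{document}

\title{Short derivation of the synchronization transition\\
in the symmetric excitation-inhibition Kuramoto model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Montbri\'o and Paz\'o showed that a Kuramoto model with one excitatory (E) and
one inhibitory (I) population reproduces the onset of EI-based rhythms. We give
a short proof of their bifurcation results in the same setting: infinite
populations, symmetric couplings, white noise, and Lorentzian frequencies with
the usual analyticity assumption. Multiplying the equations of the two order
parameters gives one scalar identity, which yields both the boundary of
incoherence and the direction of the bifurcation. The two known formulas for
the codimension-2 points, for pure heterogeneity and for pure noise, become
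cases of a formula valid for any mixture. Without noise, and on the
Ott-Antonsen manifold, the synchronized states and their stability are read
off from one function of the phase lag.
\end{abstract}

\maketitle

The Kuramoto model (KM) owes much of its usefulness to the fact that its
transition to synchrony can be computed by hand~\cite{Kur84,SM91,OA08}.
Montbri\'o and Paz\'o~\cite{MP18} carried this feature over to the feedback
loop between excitatory (E) and inhibitory (I) neurons. They obtained a
two-population model, the EI-KM, and determined its phase diagram for
symmetric couplings. See~\cite{Rev26} for a recent account, and~\cite{PPM26}
for a related model of identical oscillators.

The only derivation of this diagram that we know is the original one, which
has four parts. The Fokker-Planck equations are linearized at incoherence. The
noise-free dynamics is restricted to equal amplitudes, with the support of
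simulations and a transverse stability calculation. The phase lag is then
eliminated, as in~\cite{MBS09}, and the resulting two-valued expression is
differentiated to locate the folds. Finally, noise is treated by a separate
perturbative calculation modeled on~\cite{PR99}. (Several of these steps are
deferred to a supplement. We have not used it, and rely on the main text
of~\cite{MP18} for this description.)

In this Letter we shorten the argument with three observations. The product of
the two order-parameter equations settles the linear problem and the direction
of the bifurcation, with or without noise, so no amplitude equation has to be
constructed. In the noise-free Ott-Antonsen (OA) equations, both squared
amplitudes obey the \emph{same linear} equation, which forces them to coincide
in a synchronized state. And if one eliminates the amplitude instead of the
phase lag, these states form the graph of an elementary function whose slope
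decides their stability.

\paragraph{From the EI-feedback loop to the EI-KM:}
The network of~\cite{MP18} has $N$ oscillators in each population
$\sigma\in\{E,I\}$, with
\begin{equation*}
\dot\theta_j^\sigma=\omega_j^\sigma+\xi_j^\sigma
+(1-\cos\theta_j^\sigma)(K_{\sigma E}h_E-K_{\sigma I}h_I).
\end{equation*}
The frequencies are Lorentzian, with center $\bar\omega_\sigma$ and half-width
$\gamma\ge0$. The $\xi_j^\sigma$ are independent white noises with correlation
$2D\delta(t-t')$. The field $h_\sigma$ is the population average of the pulse
$P(\theta)=1+(1+r)\sum_{l\ge1}r^{l-1}\cos l\theta$, where $|r|<1$.

The average of $(1-\cos\theta)P(\theta')$ over a common shift of both phases
is $1-\frac{1+r}{2}\cos(\theta-\theta')$. The EI-KM is defined by this
replacement, which is the usual weak-coupling approximation~\cite{Kur84}.
As in~\cite{MP18} we let $r\to1$, and obtain
\begin{equation}
\begin{split}
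\dot\theta_j^\sigma&=\omega_j^\sigma+K_{\sigma E}-K_{\sigma I}+\xi_j^\sigma
+\mathrm{Im}\big(H_\sigma e^{-i\theta_j^\sigma}\big),\\
H_\sigma&=-i(K_{\sigma E}Z_E-K_{\sigma I}Z_I).
\end{split}
\label{km}
\end{equation}
Here $Z_\sigma=R_\sigma e^{i\Psi_\sigma}$ is the population average of
$e^{i\theta}$, and we call $\Phi=\Psi_E-\Psi_I$ the phase lag. The couplings
are symmetric: $K_{EI}=K_{IE}=K>0$ and $K_{EE}=K_{II}=\epsilon K\ge0$. We put
$\Delta\omega=\bar\omega_E-\bar\omega_I$ and
\begin{equation*}
\Gamma=\gamma+D>0,\quad \mu=\Delta\omega+(\epsilon-2)K,\quad
2\nu=\mu+\epsilon K .
\end{equation*}

Pass to the frame rotating at $\Omega=(\bar\omega_E+\bar\omega_I)/2$, and
advance the I phases by $\pi/2$ (such a shift is noted in~\cite{MP18}). The
central frequencies in Eq.~\eqref{km} become $\pm\nu$, the order parameters
become $x=Z_Ee^{-i\Omega t}$ and $y=iZ_Ie^{-i\Omega t}$, and the fields become
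\begin{equation}
H_E=K(y-i\epsilon x),\qquad H_I=K(x+i\epsilon y).
\label{fields}
\end{equation}

Let $x_l$ and $y_l$ be the averages of $e^{il\theta}$ over the two
populations, so that $x_0=y_0=1$, $x_1=x$, $y_1=y$ and $|x_l|,|y_l|\le1$.
For $N\to\infty$, the Fokker-Planck equation of Eq.~\eqref{km} gives
\begin{equation}
\tfrac{2}{l}\,\dot x_l=-2(\gamma+lD-i\nu)x_l+H_Ex_{l-1}-H_E^*x_{l+1}
\label{modes}
\end{equation}
for $l\ge1$. The $y_l$ obey the same equations with $-\nu$ and $H_I$. When
$\gamma>0$ we have assumed, as in~\cite{OA08,MP18,Cam19}, that the harmonics
at fixed frequency $\omega$ extend to bounded analytic functions on
$\mathrm{Im}\,\omega>0$. The Lorentzian average is then evaluation at
$\omega=\pm\nu+i\gamma$.

\paragraph{Phase diagram of the EI-KM:}
Incoherence is the state $x_l=y_l=0$ for all $l\ge1$. A \emph{synchronized
state} is a solution with $x_l,y_l\propto e^{il\eta t}$, where $\eta$ is real
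and $(x,y)\ne(0,0)$. A bifurcation is supercritical (subcritical) if the small
synchronized states lie on the side where incoherence is unstable (stable). We
prove the following statements about Eqs.~\eqref{fields} and~\eqref{modes}.

\textbf{(A)} The linear stability of incoherence is decided by
\begin{equation}
\lambda_\pm=-\Gamma\pm\tfrac12\sqrt{K^2-\mu^2}.
\label{eig}
\end{equation}
It is stable for $K^2<\mu^2+4\Gamma^2$ and unstable for $K^2>\mu^2+4\Gamma^2$.
The boundary is the hyperbola
\begin{equation}
\Delta\omega_\pm=(2-\epsilon)K\pm\sqrt{K^2-4\Gamma^2},\qquad K\ge2\Gamma .
\label{hopf}
\end{equation}

\textbf{(B)} Let $D=0$, and restrict to the OA manifold $x_l=x^l$, $y_l=y^l$.
Up to rotation, the synchronized states are given by the lags
$\Phi\in(0,\pi)$ with $K\sin\Phi>2\gamma$, through
\begin{align}
R_E^2=R_I^2&=1-\frac{2\gamma}{K\sin\Phi},\label{amp}\\
\Delta\omega=F(\Phi)&\equiv2K(1-\cos\Phi)
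+2\gamma\,\frac{\cos\Phi-\epsilon}{\sin\Phi}.\label{F}
\end{align}
A state is asymptotically stable, up to rotation, if $F'>0$, and is a saddle
if $F'<0$. For $K>2\gamma$ the lags with $F'>0$ form one interval containing
$\pi/2$, so along the stable branch $\Phi$ increases with $\Delta\omega$. The
saddle-node bifurcations are given by Eq.~\eqref{F} together with
\begin{equation}
K\sin^3\Phi=\gamma(1-\epsilon\cos\Phi).
\label{sn}
\end{equation}
Each subcritical bifurcation is accompanied by an interval of $\Delta\omega$
in which synchrony and incoherence are both stable.

\textbf{(C)} For any $\gamma$ and $D$, synchronized states bifurcate from
every point of Eq.~\eqref{hopf}. The bifurcation is supercritical if
\begin{equation}
\Lambda\equiv4\Gamma(\Gamma+D)-\mu(\mu+\epsilon K)
\label{Lambda}
\end{equation}
is positive, and subcritical if it is negative. With $n=2+D/\Gamma$, the type
changes at the codimension-2 points
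\begin{equation}
\left(\frac{K_\pm}{\Gamma}\right)^2=
\frac{4n-2\epsilon^2\mp2\epsilon\sqrt{\epsilon^2+4n(n-1)}}{1-\epsilon^2}.
\label{c2}
\end{equation}
The branch $\Delta\omega_\pm$ is supercritical for $K<K_\pm$ and subcritical
for $K>K_\pm$. The point $K_+$ always exists (at $\epsilon=1$ take the limit).
The point $K_-$ exists only for $\epsilon<1$; otherwise its branch is
supercritical throughout.

Statements (A) and (B) contain Eqs.~(10)--(12) and (18) of~\cite{MP18}. Their
Eq.~(19) for $D=0$ and Eq.~(20) for $\gamma=0$ are the cases $n=2$ and $n=3$
of Eq.~\eqref{c2}.

\paragraph{Analysis of incoherence:}
Suppose that $x$ and $y$ are nonzero and proportional to $e^{\lambda t}$. The
two equations with $l=1$ then read
\begin{equation}
\begin{split}
Ky/x&=2(\lambda+\Gamma)-i\mu+w_E,\\
Kx/y&=2(\lambda+\Gamma)+i\mu+w_I,
\end{split}
\label{ratio}
\end{equation}
where $w_E=H_E^*x_2/x$ and $w_I=H_I^*y_2/y$. Their product is
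\begin{equation}
K^2=[2(\lambda+\Gamma)-i\mu+w_E]\,[2(\lambda+\Gamma)+i\mu+w_I].
\label{loop}
\end{equation}
This is the condition of unit loop gain, familiar from feedback oscillators.

Linearizing at incoherence deletes $w_E$ and $w_I$, and Eq.~\eqref{loop}
becomes the characteristic equation $K^2=4(\lambda+\Gamma)^2+\mu^2$. The
harmonics $l\ge2$ decouple and decay at the rates $l\gamma+l^2D$. This
proves~(A). The additional $-i\Omega$ in the eigenvalues of~\cite{MP18} comes
from the choice of frame. The analyticity assumption discards no growing mode:
the first harmonic of such a mode is proportional to
$(\lambda+D-i\omega)^{-1}$, and its higher harmonics vanish.

\paragraph{Analysis of the noise-free EI-KM:}
For $D=0$, substituting $x_l=x^l$ reduces all of Eqs.~\eqref{modes}
to~\cite{OA08}
\begin{equation}
2\dot x=-2(\gamma-i\nu)x+H_E-H_E^*x^2,
\label{oa}
\end{equation}
and likewise for $y$. By Eq.~\eqref{fields}, $\mathrm{Re}(H_Ex^*)$ and
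$\mathrm{Re}(H_Iy^*)$ are both equal to $p\equiv KR_ER_I\sin\Phi$. Hence the
two quantities $q_\sigma=R_\sigma^2$ satisfy the same equation,
\begin{equation}
\dot q_\sigma=p-(2\gamma+p)\,q_\sigma .
\label{same}
\end{equation}
In a synchronized state $p(1-q_\sigma)=2\gamma q_\sigma$, and some $q_\sigma$
is positive. Therefore $p>0$ and $q_E=q_I$. Moreover, subtracting the two
equations shows that the eigenvalue transverse to the invariant plane
$q_E=q_I=q$ is $-(2\gamma+p)<0$.

On this plane $H_E/x=(H_I/y)^*=K[\sin\Phi+i(\cos\Phi-\epsilon)]$, so
Eq.~\eqref{oa} gives
\begin{equation}
\begin{split}
\dot q&=q\,[K(1-q)\sin\Phi-2\gamma],\\
\dot\Phi&=2\nu+K(1+q)(\cos\Phi-\epsilon).
\end{split}
\label{plane}
\end{equation}
For $q>0$ the nullcline $\dot q=0$ is Eq.~\eqref{amp}, and on it
$\dot\Phi=\Delta\omega-F(\Phi)$. This identifies the synchronized states.
The two-valued Eq.~(18) of~\cite{MP18} is recovered by inserting
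$K\cos\Phi=\mp[K^2-4\gamma^2/(1-q)^2]^{1/2}$ into $\dot\Phi=0$.

Write $s=\sin\Phi$ and $c=\cos\Phi$. At a fixed point the Jacobian of
Eqs.~\eqref{plane} has trace $-K(1+2q)s<0$. Its upper left entry is $-Kqs$,
and it maps the tangent $(dq/d\Phi,1)$ of the nullcline to $(0,-F')$. Its
determinant is thus $KqsF'$, which proves the stability criterion.

It remains to find the sign of $F'$. We have $F'=2G/s^2$, where
\begin{equation*}
G=Ks^3-\gamma(1-\epsilon c),\qquad G'=s\,(3Ksc-\gamma\epsilon).
\end{equation*}
Recall that $Ks>2\gamma$. Clearly $G(\pi/2)>0$, and $G'<0$ for $c<0$. At a
zero of $G$ with $c>0$ we have $\epsilon c<1-2s^2<c^2$, so $\epsilon<c$ and
$G'>0$. Hence $G$ has at most one zero on each side of $\pi/2$, and such a
zero is simple. This gives the single stable interval and the nondegenerate
folds of Eq.~\eqref{sn}.

At the two ends of the branch $q=0$, $Ks=2\gamma$ and $Kc=-\mu$. The branch
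therefore runs from $\Delta\omega_-$ to $\Delta\omega_+$ as $\Phi$ increases,
and at each end
\begin{equation*}
G=\gamma(s^2-c^2+\epsilon c)=\gamma\Lambda/K^2 .
\end{equation*}
So the folds meet the hyperbola where $\Lambda=0$. If an end is subcritical,
$F$ leaves the interval $[\Delta\omega_-,\Delta\omega_+]$ on that side and
attains an extremum outside it. The stable states next to this fold coexist
with stable incoherence. This proves~(B).

\paragraph{Codimension-2 points, with or without noise:}
We return to Eq.~\eqref{loop} and use the classical fact that, near onset, the
second harmonic is determined by the first~\cite{Sak88,Cra94,PR99}. Consider
any synchronized state with small $\rho=|x|+|y|$, so that $\lambda=i\eta$ and
$H_\sigma=O(\rho)$. All estimates are uniform for parameters near a given
point of Eq.~\eqref{hopf}.

Equation~\eqref{modes} becomes
\begin{equation}
2[\gamma+lD+i(\eta-\nu)]\,x_l=H_Ex_{l-1}-H_E^*x_{l+1}.
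\label{stat}
\end{equation}
The bracket has modulus at least $\Gamma$. Hence $M_l=\sup_{k\ge l}|x_k|$
satisfies $M_l\le\delta M_{l-1}$, with $\delta=|H_E|/\Gamma<1$. It follows
that $M_1=|x|$ and $|x_l|\le\delta^{l-1}|x|$. In particular $x\neq0$, since
otherwise the case $l=1$ would give $y=0$ as well. The case $l=2$ now gives
\begin{equation}
w_E=\frac{|H_E|^2}{2[\Gamma+D+i(\eta-\nu)]}+O(\rho^4).
\label{w}
\end{equation}
The same holds for $y$ and $w_I$, with $-\nu$ and $H_I$.

Since $w_\sigma=O(\rho^2)$, Eq.~\eqref{loop} shows that $\eta$ is bounded, and
its imaginary part then gives $8\Gamma\eta=O(\rho^2)$. The right sides of
Eqs.~\eqref{ratio} are thus $2\Gamma\mp i\mu+O(\rho^2)$, and comparing their
moduli gives $|y/x|=1+O(\rho^2)$. By Eq.~\eqref{fields}, $H_E/x$ and
$(H_I/y)^*$ both equal $2(\Gamma-i\nu)+O(\rho^2)$. Consequently $w_E$ and
$w_I^*$ both equal
\begin{equation*}
\frac{2(\Gamma^2+\nu^2)}{\Gamma+D-i\nu}\,R_E^2+O(R_E^4),
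\end{equation*}
and the real part of Eq.~\eqref{loop} is
\begin{align}
K^2-\mu^2-4\Gamma^2&=2\,\mathrm{Re}[(2\Gamma+i\mu)w_E]+O(R_E^4)\nonumber\\
&=\frac{2(\Gamma^2+\nu^2)\,\Lambda}{(\Gamma+D)^2+\nu^2}\,R_E^2+O(R_E^4).
\label{side}
\end{align}
By (A), every small synchronized state lies on the unstable side of the
boundary if $\Lambda>0$, and on the stable side if $\Lambda<0$.

Such states exist. For $D=0$ they are given by (B). For $D>0$ we prescribe the
field and solve for the coupling, as in~\cite{OW12}. In a constant field
$A\in(0,D)$, the stationary density of oscillators of frequency $\omega$ has
harmonics satisfying
\begin{equation*}
u_l=\frac{A\,(u_{l-1}-u_{l+1})}{2(lD-i\omega)},\qquad u_0=1 .
\end{equation*}
The right side is a contraction of the unit ball of $\ell^\infty$, uniformly
for $\mathrm{Im}\,\omega\ge0$. Its fixed point therefore extends the harmonics
continuously to this half-plane, and analytically to its interior. At
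$\omega=\nu+i\gamma$ we have $u_2=O(A^2)$, and so
\begin{equation*}
\zeta\equiv A/u_1+i\epsilon K=2\Gamma-i\mu+O(A^2).
\end{equation*}
Move $K$ across the boundary at fixed $\mu$. For each small $A$, continuity
gives a value of $K$, within $O(A^2)$ of the boundary, at which $|\zeta|=K$.
Put $x_l=u_le^{il\beta}$ and $y_l=x_l^*$, with $\beta$ chosen so that
$Kx^*/x=\zeta$. Equation~\eqref{fields} then returns $H_E=H_I^*=Ae^{i\beta}$,
so this is a synchronized state, of amplitude $O(A)$.

Finally, parametrize the hyperbola by $m=\mu/K\in(-1,1)$. On it
$4\Gamma^2=K^2(1-m^2)$, and
\begin{equation*}
\Lambda/K^2=n(1-m^2)-1-\epsilon m .
\end{equation*}
This concave quadratic takes the values $-1-\epsilon$, $n-1$ and $\epsilon-1$
at $m=1,0,-1$. It therefore has one root $m_+\in(0,1)$ and one root $m_-<0$,
and $m_->-1$ exactly when $\epsilon<1$. The roots satisfy
$2nm_\pm=-\epsilon\pm\sqrt{\epsilon^2+4n(n-1)}$ and
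$(1+\epsilon m_+)(1+\epsilon m_-)=1-\epsilon^2$. Hence
\begin{equation*}
\frac{K_\pm^2}{\Gamma^2}=\frac{4}{1-m_\pm^2}=\frac{4n}{1+\epsilon m_\pm}
=\frac{4n(1+\epsilon m_\mp)}{1-\epsilon^2},
\end{equation*}
which is Eq.~\eqref{c2}. This proves~(C).

\emph{Conclusions:}
The bifurcation results of~\cite{MP18} follow from the loop
identity~\eqref{loop}, the common amplitude equation~\eqref{same}, and the
function $F$. In particular, for $D=0$ and on the OA manifold, we recover the
five properties of EI-based rhythms listed there.

(i) Both populations are needed. For arbitrary couplings in Eq.~\eqref{km},
Eq.~\eqref{same} holds with the factor $K$ in $p$ replaced by $K_{EI}$ for
$\sigma=E$, and by $K_{IE}$ for $\sigma=I$. If either vanishes, one amplitude
decays exponentially, and then so does the other.

(ii) For every $\epsilon$ there are stable rhythms with excitation faster than
inhibition. For $K>\gamma\max(2,\epsilon)$, the stable state $\Phi=\pi/2$
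occurs at $\Delta\omega=2(K-\epsilon\gamma)>0$.

(iii) Synchronized states with $\Delta\omega\le0$ require $\epsilon>1$,
because $F=2(1-c)(K-\gamma/s)+2\gamma(1-\epsilon)/s$ is positive otherwise.
Conversely, for $\epsilon>1$ all states with $c>0$ are stable, and they reach
down to $\Delta\omega_-$, which is negative for large $K$.

(iv) Excitation leads inhibition in every synchronized state, since $p>0$
means $0<\Phi<\pi$.

(v) For every $\epsilon$, the transition at $\Delta\omega_+$ is hysteretic
when $K>K_+$.

With noise, our results give the boundary of incoherence, the direction of the
bifurcation and the codimension-2 points, for any ratio of $D$ to $\gamma$.
The stability of noisy synchronized states, and with it the bistable regions
found numerically in~\cite{MP18} for $D>0$, is not addressed here.

\end{document}
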